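# Graph Inference from All Walks for Graphs of Bounded Degree 3 is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a finite connected undirected edge-colored graph $G$, the graph inference from all walks for a class $C$ asks whether a single finite graph in $C$ produces every string of colors that can be seen by walking in $G$. Equivalently, it asks whether the smallest graphs in $C$ inferred from ever longer random walks in $G$ stay bounded in size, provided that $C$ is closed under connected subgraphs. We prove that the problem is undecidable for graphs of bounded degree $k$, for every $k\ge 3$. This holds even if $G$ has degree at most $k+1$ and uses at most $4k+2$ colors. In particular, the size of a smallest solution has no computable bound. For graphs of bounded degree 2 we show that the problem is decidable: if $G$ has $n$ nodes and a solution exists, then there is one with at most $4n^2$ edges. For linear chains, fewer than $2n$ edges suffice.

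## 1 Introduction

An observer moves along the edges of an unknown undirected edge-colored graph and records the colors. The resulting string is the *trace* of the walk. The graph inference from a walk for a class $C$ asks for a graph in $C$, with as few edges as possible, that could have produced the trace. The problem was posed by Aslam and Rivest [2] as a model of recovering the structure of a Markov chain from its output, a task that Rudich [10] had studied in the limit of long outputs.

For one finite trace, the effect of a degree bound is well understood. Aslam and Rivest [2] gave polynomial-time algorithms for linear chains and cycles. The running time was improved to $O(n\log n)$ by Raghavan [9] and to $O(n)$ by Narisada et al. [8]. Raghavan also proved NP-completeness for graphs of bounded degree $k\ge3$. Maruyama and Miyano showed that trees of unbounded degree can be inferred in linear time [6], whereas the problem is NP-complete for trees of bounded degree 3 and for (1,1)-caterpillars [7].

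These results concern the cost of computing one hypothesis. They do not tell us whether the hypotheses ever settle as the walk continues. It is observed in [7] that the degree bound $k$ is harmless with $k$ colors and becomes a real constraint with $k+1$ colors. Once it is a real constraint, the smallest consistent graph may grow forever. It may also stop growing although the hidden graph violates the bound, because several nodes of small degree can share the work of one node of large degree. Can we tell these two cases apart?

We prove that no algorithm can, *even when the hidden graph is given*. For every $k\ge 3$, it is undecidable whether all walks of a given graph of degree at most $k+1$ can be realized in some finite graph of degree at most $k$. An alphabet of $4k+2$ colors suffices. The undirected setting is essential, since the analogous question for directed graphs of bounded out-degree is decided by comparing one eigenvalue with $k$.

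Undecidability is known for problems that prescribe the allowed neighborhoods in a graph; see Csóka [4]. Our problem prescribes no neighborhoods and forbids no strings. Its data are all positive, and the degree bound is the only restriction. The main step of our proof builds a set of walks that uses up the whole capacity of a graph of degree $k$. This forces the shape of a solution, apart from local choices that store bits. Further walks then test the relations of a finitely presented group on these bits, and a theorem of Slobodskoi [11] applies.

We then show that degree 3 is the exact threshold. For linear chains and for graphs of bounded degree 2, a smallest solution has linear and quadratic size, respectively. Thus the boundary between polynomial time and NP-completeness for one walk becomes a boundary between decidability and undecidability for all walks.

Section 2 fixes the notation. Section 3 proves the undecidability, and Section 4 treats degree 2. Section 5 draws the consequences for inference from a random walk.

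## 2 Preliminaries

We write $|x|$ for the length of a string $x$, $x^R$ for its reversal, and $\varepsilon$ for the empty string. Unless stated otherwise, a *graph* is finite, undirected and edge-colored. A *partial walk* may repeat nodes and edges, and its *trace* is the string of its colors. A *walk* is a partial walk that uses every edge.

The set of traces of partial walks in $G$ is denoted by $L(G)$, and $G$ *realizes* the strings in $L(G)$. A graph $H$ *explains* $G$ if $L(G)\subseteq L(H)$. A string *leads* from $y$ to $y'$ if it is the trace of a partial walk from $y$ to $y'$. In that case it is *readable* from $y$.

Instances and solutions are simple graphs. In constructions we also allow parallel edges and loops, where a loop adds one to the degree and can be traversed in one way. The next lemma shows that this makes no difference.

**Lemma 1**

1. *From any graph $H$ one can construct a simple graph $H'$ with the same maximum degree and $L(H')=L(H)$.*
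2. *If $G$ is connected and $L(G)\subseteq L(H_1)\cup\dots\cup L(H_j)$, then some $H_i$ explains $G$.*

**Proof** (1) For $H=(V,E)$ take the node set $V\times\mathbb Z_2^E$. For each edge $e=\{y,y'\}$ and each $z$, join $(y,z)$ to $(y',z+1_e)$ with the color of $e$. Partial walks project from $H'$ to $H$ and lift from $H$ to $H'$.

(2) Suppose that each $H_i$ misses a string $x_i\in L(G)$. Since $G$ is connected, some string in $L(G)$ contains all the $x_i$ as substrings. No $H_i$ realizes it. □

In particular, if a graph explains a connected graph $G$, then so does one of its components.

## 3 Inferring a graph of bounded degree 3 from all walks

Let $C$ be a class of graphs. The *graph inference from all walks for $C$*, denoted by GIAW($C$), is the following problem.

**Instance:** A connected graph $G$.

**Problem:** Is there a graph in $C$ that explains $G$?

We write $k$-Deg for the class of graphs of degree at most $k$.

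**Example.** The star with three edges colored $a,b,c$ is explained by the cycle with colors $a,a,b,b,c,c$. Each leaf is represented by the node between the two edges of its color. The star with four distinct colors is explained by no graph $H$ of degree 2. Indeed, it has at least $3^j$ traces made of $j$ moves from a leaf to a different leaf. In $H$ the first edge of such a move determines the second, so only $O(2^j)$ of these traces are realized.

**Theorem 1** *For every $k\ge3$, GIAW($k$-Deg) is undecidable, even for instances of degree at most $k+1$ over a fixed alphabet of at most $4k+2$ colors.*

The degree $k+1$ cannot be lowered, since every graph explains itself. We reduce from the following problem.

**Fact 1** (Slobodskoi [11]; see [3, Theorem 2.1]) *There is a finitely presented group $\Pi$ for which it is undecidable whether a given word $w_0$ has a nontrivial image in some finite quotient of $\Pi$.*

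We add the inverses of the generators as new generators, so that all words can be written without negative exponents. We then add one more generator $a$ with the relator $aa$. Let $g_1,\dots,g_m$ be the resulting generators and $\mathcal R$ the finite set of relators. From now on a *group word* is a string over $g_1,\dots,g_m$. Given $w_0$, let $u$ be the group word $w_0\,a\,w_0^{-1}a$. When the $g_i$ act as permutations of a set, we write the action on the right.

**Lemma 2** *The following are equivalent.*

1. *$w_0$ has a nontrivial image in a finite quotient of $\Pi$.*
2. *There are permutations $g_1,\dots,g_m$ of a nonempty finite set $V$ and a map $\chi:V\to\{0,1\}$ such that $vr=v$ and $\chi(vu)\ne\chi(v)$ for all $v\in V$ and $r\in\mathcal R$.*
3. *There are permutations $g_1,\dots,g_m$ of a finite set $V$ and a map $\chi:V\to\{0,1\}$ such that $\chi(vrw)=\chi(vw)$ for all $v\in V$, $r\in\mathcal R$ and group words $w$, and $\chi(vu)\neq\chi(v)$ for some $v$.*

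**Proof** Assume (1), with finite quotient $F$. Let $V$ be the wreath product $\mathbb Z_2^F\rtimes F$, and send $a$ to a standard basis vector of $\mathbb Z_2^F$. Then $u$ is sent to a sum of two distinct basis vectors. Right multiplication by $u$ therefore splits $V$ into pairs. Giving the members of each pair different values yields (2).

Clearly (2) implies (3).

Assume (3), and put $v\sim v'$ if $\chi(vw)=\chi(v'w)$ for all group words $w$. Each $g_i$ induces a surjection, hence a permutation, of the finite set $V/{\sim}$. The relators act trivially on this set, and $u$ does not. Since $aa$ acts trivially, $w_0$ acts nontrivially. This gives (1). □

We also need a tool that forces the shape of a solution.

**Definition 1** Fix a set of labels with an involution $\lambda\mapsto\bar\lambda$ and weights $\omega(\lambda)=\omega(\bar\lambda)>0$.

1. A *network* is a finite directed multigraph with labeled arcs and an involution $e\mapsto\bar e$ on the arcs that exchanges tail and head and replaces the label $\lambda$ by $\bar\lambda$. Its *paths* may repeat arcs. The set of label sequences of paths in a network $D$ is $L(D)$.
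2. The weight of a path or a label sequence is the product of the weights of its labels. The symmetric matrix $M_D$ has as its $(y,y')$ entry the total weight of the arcs from $y$ to $y'$. Its largest eigenvalue is $\rho(D)$.
3. A network is *deterministic* if the arcs leaving each node have distinct labels. A deterministic network $\tilde D$ *covers* a deterministic network $D$ if there is a label-preserving homomorphism $\varphi:\tilde D\to D$ that maps the arcs leaving each node $y$ bijectively onto those leaving $\varphi(y)$.

In (3) we say that $y$ lies *over* $\varphi(y)$. Each arc of $D$ induces a bijection from the nodes over its tail to the nodes over its head.

The next lemma adapts to weighted symmetric networks a standard argument of symbolic dynamics, that a code which preserves entropy has no diamonds [5, Chapter 8].

**Lemma 3** *Let $D$ be a connected deterministic network with $\rho(D)=1$, in which some label $\#$ occurs on exactly one arc. Let $\tilde D$ be a connected network with $\rho(\tilde D)\le1$ and $L(D)\subseteq L(\tilde D)$. Then $\tilde D$ is deterministic and covers $D$.*

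**Proof** The paths of length $n$ in $D$ have total weight at least $\rho(D)^n=1$. Each label sequence belongs to at most $|D|$ paths, where $|D|$ is the number of nodes. So the sequences of length $n$ in $L(D)$ have total weight at least $1/|D|$. It follows that $\rho(\tilde D)=1$.

Let $g$ be a positive vector with $M_{\tilde D}g=g$. Give an arc from $y$ to $y'$ with label $\lambda$ the probability $\omega(\lambda)g(y')/g(y)$. This defines an irreducible Markov chain, in which the weight and the probability of a path differ by a bounded factor. The chain eventually traverses any fixed path $\gamma$ with probability one. Hence the total weight of the paths of length $n$ that do not contain $\gamma$ tends to zero. Comparing this with the bound $1/|D|$, we obtain:

> ($*$) For each path $\gamma$ of $\tilde D$ there is a sequence in $L(D)$ all of whose paths in $\tilde D$ contain $\gamma$.

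In particular, $L(\tilde D)=L(D)$.

Suppose that distinct arcs $e,e'$ have the same tail and label. Order the arcs so that $e'<e$. Apply ($*$) to $\gamma=e\bar e$, and take the lexicographically first path for the resulting sequence. Replacing $e\bar e$ by $e'\bar e'$ gives an earlier path, a contradiction. Thus $\tilde D$ is deterministic.

For a node $y$ of $\tilde D$, choose a path that begins with an arc labeled $\#$ and ends at $y$. Let $\varphi(y)$ be the end of the unique path in $D$ with the same labels. This does not depend on the choice, because one such path followed by the reverse of another has its label sequence in $L(D)$. The map $\varphi$ is a homomorphism, and it is injective on the arcs leaving each node.

Let $f$ be a positive vector with $M_Df=f$, and put $\tilde f=f\circ\varphi$. Then $M_{\tilde D}\tilde f\le\tilde f$, with strict inequality at any node that lacks an arc of its image. But $g^{\mathsf T}M_{\tilde D}\tilde f=g^{\mathsf T}\tilde f$, so no arc is lacking. □

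**Proof of Theorem 1** Given $u$, we construct a graph $G$ that is explained by a graph of degree at most $k$ if and only if the conditions of Lemma 2 hold.

Let $p=\lfloor k/2\rfloor$ and $q=\lceil k/2\rceil\ge2$. There are three kinds of colors:

- *plain:* $\#,\ s_0,\ s_1,\ o_1,\dots,o_{k-1}$;
- *upper:* $e_{i,j}$ for $1\le i\le4$ and $1\le j\le p$;
- *lower:* $b,\ c_0,\ c_1,\ d_1,\dots,d_{2q-3}$.

Their number is $k+2+4p+2q\le4k+2$. The construction has four parts.

**(1) Gates.** A *gate* with *palette* $i\in\{1,2,3,4\}$ consists of two *switches*, $p$ *tops* and $2q$ *terminals*. The $j$th top is joined to both switches by edges colored $e_{i,j}$. For each lower color $\ell$, the *$\ell$-terminal* is joined to one switch by an edge colored $\ell$. Each switch receives $q$ of these edges, so it has degree $k$. The $b$-terminal is called the *entry*.

The gate has *setting* $\beta\in\{0,1\}$ if the lower colors at its first switch are $b,d_1,\dots,d_{q-2},c_\beta$. It is a *bridge* if they are $c_0,c_1,d_1,\dots,d_{q-2}$. Put
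$$h_\beta=b\,d_1d_1\cdots d_{q-2}d_{q-2}\,c_\beta .$$
In a gate with setting $\beta$, this string leads from the entry to the $c_\beta$-terminal. For $k=3$, a gate is a binary tree with four leaves, and $h_\beta=bc_\beta$.

**(2) The template $T$.** We use six *states* $A,A',A^\circ,B,B',B^\circ$. The letter $X$ always stands for $A$ or $B$. For each state $S$ take a linear chain $(S,0),\dots,(S,N)$ whose $j$th edge has color $s_{j\bmod 2}$. Let $\pi_j$ be its trace from $(S,0)$ to $(S,j)$.

Here $N=2m+10$, and the positions $1,\dots,N-1$ are named, in any order, by the symbols $[X,i]$ with $0\le i\le m$, the symbols $[\neg S]$, and $[\mathrm{in}]$.

For each position $j<N$ and each state $S$ with $j\ne[\neg S]$, attach a gate with setting 0 and entry $(S,j)$. Some of these gates share a terminal:

- At position $[X,i]$, the gates of $X$ and $X'$ have the same $c_0$-terminal.
- At position $[\mathrm{in}]$, the gates of $A$ and $B$ have the same $c_0$-terminal. We call it $J$ and give it a loop colored $\#$.

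For each $X$, add two nodes $C^X_0,C^X_1$ and four more gates:

- The *test gate* has setting 0, entry $(X,N)$, and $c_\beta$-terminal $C^X_\beta$ for both values of $\beta$.
- For $\beta=0,1$, the *idle gate number $\beta$* has setting $\beta$, entry $(X^\circ,N)$, and $c_\beta$-terminal $C^X_\beta$.
- A bridge has $c_\beta$-terminal $C^X_\beta$ for both values of $\beta$.

All other nodes of a gate belong to that gate alone. Choose the palettes so that gates sharing a terminal have different palettes. Four palettes suffice.

The nodes other than switches are called *stations*. Each has degree between 1 and 3 so far. Raise its degree to $k$ by adding loops with distinct colors among $o_1,\dots,o_{k-1}$. This completes $T$.

**(3) Strings.** For a position $j<N$ let $\langle j\rangle=\pi_jh_0h_0^R\pi_j^R$, which is a palindrome. Define
$$
\begin{aligned}
\mu_X(g_i)&=\langle\neg X'\rangle\,\langle X,i\rangle\,\langle\neg X\rangle\,\langle X,0\rangle\,\langle\neg X'\rangle,\\
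\mu(g_i)&=\mu_A(g_i)\,\mu_B(g_i),
\end{aligned}
$$
and extend $\mu_X$ and $\mu$ to group words by concatenation. Finally, let
$$
\iota=(\pi_{[\mathrm{in}]}h_0)^R,\qquad \tau_\beta=\pi_Nh_\beta,\qquad
\sigma=\tau_0^R\,\langle\neg A^\circ\rangle\,\langle\neg B^\circ\rangle\,\mu(u)\,\tau_1 .
$$

**(4) The graph $G$.** Start with $T$. In each of the two test gates, add a third switch joined to all tops in the same way as the other two, and move the edges colored $c_0$ and $c_1$ to it. This hides the settings of the test gates. Call the result $G_0$.

Next take a sequence of new *rail nodes*, and join consecutive ones by a path with trace $s_1s_1$. Take two further nodes $t_0,t_1$. Add the following paths, each with new inner nodes and with a rail node of its own:

- a path with trace $\iota$ from $J$ to a rail node;
- for each $r\in\mathcal R$, a closed path with trace $\mu_A(r)$ at a rail node;
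- for each $i$, a closed path with trace $\mu(g_i)$ at a rail node;
- for $\beta=0,1$, a path with trace $\tau_\beta$ from a rail node to $t_\beta$.

The rail and these paths form $G_1$. The graph $G$ consists of $G_0$, $G_1$, and a path $G_2$ with trace $\sigma$ from $t_0$ to $t_1$.

The graph $G$ is connected. The node $J$ and the tops of the test gates have degree $k+1$, the rail nodes have degree at most 4, and all other nodes have degree at most $k$. By Lemma 1, $G$ can be replaced by a connected simple graph with the same traces and the same degree bound.

**Suppose that condition (2) of Lemma 2 holds.** Put $\chi_A=\chi$ and $\chi_B=1-\chi$. Take a copy of $T$ for each $v\in V$, and write $(y,v)$ for the copy of a node $y$. Make three changes for each $X$ and $v$:

- Give the test gate of $X$ in copy $v$ the setting $\chi_X(v)$.
- For $i\ge1$, redirect the $c_0$-edge of the gate of $X$ at position $[X,i]$ in copy $v$, so that it ends at the corresponding terminal in copy $vg_i$.
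- Redirect the $c_1$-edge of the idle gate number 1 in copy $v$, so that it ends at $(C^X_1,vu)$.

The redirections are permutations, so the resulting graph $H$ has degree $k$.

In $H$, the string $\mu_X(g_i)$ leads from $((X,0),v)$ to $((X,0),vg_i)$, by way of the state $X'$. For $S\notin\{X,X'\}$ it leads from $((S,0),v)$ to itself. The string $\iota$ leads from $(J,v)$ to both $((A,0),v)$ and $((B,0),v)$.

Call the stations of $G_0$ and the nodes $t_0,t_1$ *checkpoints*. The *representatives* of a station are all its copies. The representatives of $t_\beta$ are the nodes $(C^X_\beta,v)$ with $\chi_X(v)=\beta$. A *segment* is a partial walk in $G$ between checkpoints with no checkpoint in its interior.

Every partial walk in $G$ extends to a concatenation of segments. It therefore suffices to show that the trace of a segment leads from every representative of its start to some representative of its end.

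*Segments in $G_0$.* Such a segment is a plain edge or a pair of edges at a switch. It can be followed from every copy of its start, whatever the settings of the test gates are. The only segments that need attention are $c_0c_1$ and $c_1c_0$ at a third switch, and these are followed through the bridge.

*Segments in $G_2$.* If $\chi_X(v)=0$, then $\sigma$ leads from $(C^X_0,v)$ to $(C^X_1,vu)$ through the test gates. This matches the representatives of $t_0$ bijectively with those of $t_1$. We follow the segment back and forth along the appropriate partial walk.

*Segments in $G_1$.* We can follow a segment *in state $X$*, representing the rail nodes by copies of $(X,0)$. Each closed path of $G_1$ permutes these copies, so it can be followed in either direction, with any turns. The only step that can fail is the last edge into $t_\beta$, which needs $\chi_X(v)=\beta$ in the current copy $v$. There are three cases.

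- The segment ends at $J$. We follow it in a state $X$. If it starts from $(C^X_\beta,v)$, we use this $X$ and leave through the test gate.
- The segment goes from $J$ to $t_\beta$. We follow it in both states $A$ and $B$. The relators act trivially, so both are in the same copy $v$ at the last visit to a rail node. One of $\chi_A(v),\chi_B(v)$ equals $\beta$, and we choose that state.
- Both ends are in $\{t_0,t_1\}$. The starting representative is $(C^X_0,v)$ or $(C^X_1,vu)$ for some $v$ with $\chi_X(v)=0$. Both nodes are representatives. The strings $\tau_0$ and $\tau_1$ lead to them from $((X^\circ,0),v)$ through the idle gates. We follow the segment with this one node representing all rail nodes.

Hence $H$ explains $G$.

**Conversely, suppose that a graph $H$ of degree at most $k$ explains $G$.** We may assume that $H$ is connected.

For any graph $K$, define a network $\mathrm{Net}(K)$ on the nodes of $K$. Its arcs are of two kinds:

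- traversals of one plain edge, with weight $1/k$;
- partial walks of length two that use one upper and one lower color, in either order, with weight $1/(k\sqrt{pq})$.

Each arc is labeled by its trace, and the involution is reversal.

Let $D$ be the restriction of $\mathrm{Net}(T)$ to the stations. It is connected, and it is deterministic by the choice of palettes. Exactly one arc has the label $\#$. Every arc of $D$ is also a partial walk in $G_0$ with the same ends and trace.

Let $f_0=\sqrt q$ on the tops and $f_0=\sqrt p$ on the other stations. An upper edge at a top begins $q$ arcs, and a lower edge at a terminal begins $p$ arcs. Thus each of the $k$ edges at a station $y$ contributes $f_0(y)/k$ to $(M_Df_0)(y)$. So $M_Df_0=f_0$ and $\rho(D)=1$.

**Claim 1** *Some component $\tilde D$ of $\mathrm{Net}(H)$ covers $D$.*

**Proof** We have $L(D)\subseteq L(\mathrm{Net}(H))$. By the argument of Lemma 1(2), one component $\tilde D$ satisfies $L(D)\subseteq L(\tilde D)$. By Lemma 3, it remains to show that $\rho(\mathrm{Net}(H))\le1$.

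Let $f\ge0$ be a function on the nodes of $H$. For a node $x$, let $a_x$ be the number of upper edges at $x$. Let $P_x$ and $Q_x$ be the sums of $f$ and of $f^2$ over the other ends of these edges. Define $a'_x,P'_x,Q'_x$ in the same way for the lower edges. Since $a_x+a'_x\le k$, we have $a_xa'_x\le pq$. The Cauchy–Schwarz inequality gives
$$
\frac{2P_xP'_x}{\sqrt{pq}}\ \le\ 2\sqrt{\frac{a_xa'_x}{pq}}\sqrt{Q_xQ'_x}\ \le\ Q_x+Q'_x. \tag{I}
$$
Writing $M=M_{\mathrm{Net}(H)}$, we obtain
$$
k\,f^{\mathsf T}Mf=\sum_{\text{plain arcs }(y,y')}f(y)f(y')+\sum_x\frac{2P_xP'_x}{\sqrt{pq}}
\ \le\ \sum_y\deg(y)f(y)^2\ \le\ k\sum_yf(y)^2. \tag{II}
$$
Hence $\rho(\mathrm{Net}(H))\le 1$. □

Let $\varphi:\tilde D\to D$ be the covering map. We call the nodes of $\tilde D$ the *stations of $H$* and the remaining nodes the *switches of $H$*.

**Claim 2** *Each plain edge of $H$ joins stations, and each other edge joins a station to a switch. Each switch has $p$ upper and $q$ lower edges. For each lower color $\ell$, a station has as many $\ell$-edges as its image in $T$.*

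**Proof** Let $f=f_0\circ\varphi$ on $\tilde D$ and $f=0$ elsewhere. Then $Mf=f$, so equality holds in (II), and in (I) at every node.

Let $W$ be the set of nodes joined to a station by an upper or lower edge, and let $x\in W$. Then $Q_x+Q'_x>0$. Equality in (I) gives $Q_x=Q'_x$ and $a_xa'_x=pq$. It also shows that $f$ is constant on the other ends of the upper edges, and likewise for the lower edges. Hence $\{a_x,a'_x\}=\{p,q\}$, the node $x$ has no plain edge, and all its neighbors are stations.

The neighbors along upper edges lie over tops, and those along lower edges lie over terminals. So $Q_x=Q'_x$ reads $a_xq=a'_xp$. This gives $a_x=p$ and $a'_x=q$.

If $x$ were a station, its neighbors would also be in $W$. Then both an upper and a lower color would begin arcs at $x$, which happens at no node of $D$. So $W$ contains no station.

Plain edges at stations lead to stations, so the stations and $W$ together are closed under adjacency. They are therefore all the nodes of $H$. Finally, each $\ell$-edge at a station begins exactly $p$ arcs, in $H$ as in $T$. This proves the last assertion. □

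For a gate $\Gamma$ of $T$, let $e$ be the upper color at its first top. The arcs labeled $be$ and $ec_\beta$ induce a bijection $\psi_{\Gamma,\beta}$ from the nodes over the entry of $\Gamma$ to the nodes over its $c_\beta$-terminal.

**Claim 3** *Suppose that $h_\beta$ leads from $y$ to $y'$, and that one of these nodes is a station. Then $y'=\psi_{\Gamma,\beta}(y)$ for some gate $\Gamma$. Moreover, at most one of $h_0,h_1$ is readable from a node over $(X,N)$.*

**Proof** By Claim 2 the partial walk alternates between stations and switches. No station has two $d_i$-edges, so the partial walk uses only one switch $x$.

Every neighbor of $x$ along an upper edge lies over a top of a gate with entry $\varphi(y)$ and $c_\beta$-terminal $\varphi(y')$. No two gates have both of these in common, so they determine one gate $\Gamma$. Since $\tilde D$ is deterministic, the $p$ upper edges at $x$ have distinct colors. One of them therefore leads to a node over the first top of $\Gamma$, and $y'=\psi_{\Gamma,\beta}(y)$.

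A node over $(X,N)$ has only one $b$-edge. If both strings were readable from it, one switch would carry the $q+1$ lower colors $b,d_1,\dots,d_{q-2},c_0,c_1$. This contradicts Claim 2. □

Let $V_S$ be the set of nodes over $(S,0)$, and let $V_J$ be the set of nodes over $J$. The string $\pi_j$ identifies $V_S$ with the nodes over $(S,j)$. Through the maps $\psi$, the shared terminals then give bijections
$$\kappa_{X,i}:V_X\to V_{X'}\qquad\text{and}\qquad\alpha_X:V_J\to V_X .$$
Let $g_i$ act on $V_X$ by $vg_i=\kappa_{X,0}^{-1}(\kappa_{X,i}(v))$. For $v\in V_X$, put $\chi_X(v)=\beta$ if $\tau_\beta$ is readable from $v$. By Claim 3 this defines a partial function.

Claim 3 also limits where our strings can lead. The string $\langle\neg S\rangle$ is not readable from $V_S$, and from a node of any other $V_{S'}$ it can only lead back to that node. The string $\langle X,i\rangle$ can only lead from a node of a set $V_S$ to itself or to its partner under $\kappa_{X,i}$. We obtain the following rules.

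(a) From $v\in V_X$, the string $\mu_X(g_i)$ can only lead to $vg_i$, and its reversal only to $vg_i^{-1}$. From $v\in V_S$ with $S\notin\{X,X'\}$, both can only lead to $v$.

(b) From $y\in V_J$, the string $\iota$ can only lead to $\alpha_A(y)$ or $\alpha_B(y)$. From $\alpha_X(y)$, the string $\iota^R\#\#$ can only lead to $y$. It is not readable from $V_{X^\circ}$.

(c) From $v\in V_X$, the string $\tau_\beta\tau_\beta^R$ can only lead to $v$ or into $V_{X^\circ}$. A partial walk that reaches a node over the entry of the bridge is stuck, since that node has no edge colored $s_0$ or $s_1$.

(d) From any $v\in V_S$, the string $s_1s_1$ leads only to $v$.

In view of (d), we omit below the factors $s_1s_1$ that come from moves along the rail.

**Claim 4** *For every $y\in V_J$, every $r\in\mathcal R\cup\{\varepsilon\}$ and every group word $w$, the values $\chi_A(\alpha_A(y)rw)$ and $\chi_B(\alpha_B(y)w)$ are defined and different.*

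**Proof** Otherwise there is a $\beta$ that equals neither value. Let
$$z=\iota\,\mu_A(r)\,\mu(w)\,\tau_\beta,\qquad \theta=z\,z^R\,\#\# .$$
The string $\theta$ is the trace of a closed partial walk at $J$ in $G$. By (a)–(c), from a node of $V_J$ it can only lead back to that same node. By the choice of $\beta$, it is not readable from $y$.

The closed paths of $D$ at $J$ also give closed partial walks at $J$ in $G$. In $H$ their traces act as permutations of $V_J$. This action is transitive, because $\tilde D$ is connected.

We now build a closed partial walk at $J$ in $G$, keeping track of the set $U$ of nodes at which its trace can end in $H$. Start with $\#$, so that $U=V_J$. While $U$ is nonempty, append a closed path of $D$ that takes some member of $U$ to $y$, and then append $\theta$. Each round keeps $U$ inside $V_J$ and decreases $|U|$. We end with a string in $L(G)\setminus L(H)$, a contradiction. □

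By Claim 4, $\chi_A$ is defined on all of $V_A$. Comparing $r$ with $\varepsilon$, we get
$$\chi_A(vrw)=\chi_A(vw)$$
for all $v\in V_A$, $r\in\mathcal R$ and group words $w$.

Finally, $H$ realizes the string $\#\,\iota\,\tau_0\,\sigma$ of $L(G)$. After $\#\iota$, a partial walk for this string is at some $v\in V_X$, and $\chi_X(v)=0$. By (c), after $\tau_0\tau_0^R\langle\neg A^\circ\rangle\langle\neg B^\circ\rangle$ it is at $v$ again. By (a), it then moves to $vu$, and $\chi_X(vu)=1$.

Thus $\chi_X(vu)\ne\chi_X(v)$. If $X=B$, Claim 4 transfers this inequality to $\chi_A$ at the node $\alpha_A(\alpha_B^{-1}(v))$. In either case $V_A$ and $\chi_A$ satisfy condition (3) of Lemma 2. The theorem follows from Fact 1. □

## 4 Inferring a linear chain or a cycle from all walks

For degree 2 the size of a solution can be bounded. All colors in this section are taken from those of $G$.

**Theorem 2** *Let $G$ be a connected graph with $n$ nodes.*

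1. *If a linear chain explains $G$, then a linear chain with fewer than $2n$ edges does.*
2. *If a graph of degree at most 2 explains $G$, then a linear chain or a cycle with at most $4n^2$ edges does.*

*Hence GIAW is decidable in polynomial space for linear chains and for 2-Deg.*

We identify a linear chain with its string of colors, read in either direction. Write $\alpha\,yy^Ry\,\gamma\to\alpha\,y\,\gamma$ for nonempty $y$, and let $\to^*$ be the reflexive and transitive closure. A string is *irreducible* if no such step applies to it. If $x\to^*z$, then the chain $x$ folds onto the chain $z$, so $z$ realizes every string that $x$ realizes.

**Fact 2** (Aslam and Rivest [2]; see also [8, Section 2]) *For every string $x$ there is exactly one irreducible string $\hat x$ with $x\to^*\hat x$.*

A *run* of a partial walk in a chain is a maximal part that moves in one direction. Part (1) of the next lemma goes back to [2].

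**Lemma 4**

1. *If $x$ leads from the first node of a chain $z$ to its last node, then $x\to^*z$.*
2. *If $x$ is realized in a chain with $\ell$ edges, then $|\hat x|\le\ell(\ell+1)$. If $x$ is irreducible and is realized in a chain with all runs of length at most $\ell$, then $|x|\le\ell(\ell+1)$.*
3. *If $|c|$ is even and a chain realizes all powers of $c$, then $c$ is the trace of a closed partial walk in that chain.*

**Proof** Suppose that an inner run is no longer than either neighboring run. Then we can delete it together with an equally long beginning of the next run. This keeps the ends of the partial walk and performs one step $\to$ on the trace.

(1) If there are several runs, the first is at least as long as the second, and the last is at least as long as the one before it. So a shortest inner run can be deleted. Repeat until one run remains.

(2) When no deletion is possible, the run lengths strictly increase and then strictly decrease, with at most one tie at the top. Each length occurs at most twice, so the total is at most $\ell(\ell+1)$. This gives both statements.

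(3) Number the nodes along the chain. Some positive power of $c$ is the trace of a closed partial walk. Among the nodes at which its copies of $c$ begin, let $y$ be the smallest. All these nodes have the same parity.

Run the copy that ends at $y$ and the copy that starts at $y$ simultaneously. The position of the first minus that of the second is even, starts nonnegative, ends nonpositive, and changes by at most 2 in a step. So the two copies meet. Following the second until they meet and the first afterwards gives a closed partial walk for $c$. □

**Proof of Theorem 2** Assume that no chain with fewer than $2n$ edges explains $G$. By Lemma 1(2), some $x\in L(G)$ is realized by none of these chains. Choose a shortest such $x$, and let $Q$ be a smallest chain that realizes it. Applying Lemma 4(2) to $x$ without its last symbol gives
$$2n\le|Q|\le|\hat x|\le(2n-1)2n+1 .$$
No chain shorter than $Q$ realizes the string $Q$, since such a chain would realize $x$.

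A partial walk for $x$ visits both ends of $Q$. By Lemma 4(1), $x$ has a substring $x'$ with $x'\to^*Q$, for a suitable direction of $Q$. Take a partial walk for $x'$ in $G$. Close it by a shortest returning partial walk whose length has the same parity, and let $s$ be the trace of that return. Since there are $2n$ pairs of a node and a parity, $|s|<2n$.

Put $\eta=x's$ and $c=Qs$. Every power $\eta^j$ is in $L(G)$, and $\eta^j\to^*c^j$. The length of $c$ is even and at most $4n^2$.

**Claim 5** *No chain realizes all powers of $\eta$.*

**Proof** Suppose that one does. By Fact 2 and Lemma 4(2), the strings $\widehat{c^j}=\widehat{\eta^j}$ have bounded length. So one chain realizes infinitely many powers of $c$, and hence all of them. By Lemma 4(3), $c$ is the trace of a closed partial walk in that chain. This partial walk uses at most $|c|/2<|Q|$ distinct edges and realizes $Q$, a contradiction. □

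This proves (1).

For (2), let $z^\infty$ denote the two-way infinite chain obtained by repeating a nonempty string $z$. It realizes the same strings as the cycle with colors $z$. Call it *admissible* if it realizes all powers of $\eta$, and *irreducible* if all its substrings are irreducible.

**Claim 6** *If $z^\infty$ is admissible, then there is an irreducible $z_1^\infty$ with $|z_1|\le|z|$ and $L(z^\infty)\subseteq L(z_1^\infty)$.*

**Proof** Suppose that $yy^Ry$ occurs in $z^\infty$. Rotate $z$ so that this occurrence begins where a copy of $z$ begins.

If $2|y|\ge|z|$, then $z^\infty$ agrees with its mirror image about the middle of $yy^R$ on a full period, and so everywhere. By periodicity it then folds onto a finite chain, contrary to Claim 5.

Hence $z=yy^Rz'$ with $z'$ nonempty. The string $y$ is a prefix of $z'y$, and therefore of $z'z'z'\cdots$. So in $(z')^\infty$ the string $z$ leads from the beginning of one copy of $z'$ to the beginning of the next. Thus $L(z^\infty)\subseteq L((z')^\infty)$, and we conclude by induction on $|z|$. □

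Now suppose that a connected graph of degree at most 2 explains $G$. By Claim 5 it is a cycle. By Claim 6 there is an irreducible periodic infinite chain $\Lambda$ that realizes all of $L(G)$. Since $c^\infty$ is admissible, there is also an irreducible admissible infinite chain $\Lambda'$ with period at most $4n^2$. We show that the two coincide.

By Claim 5, the partial walks for $\eta^j$ in any chain span a number of edges that tends to infinity with $j$. By Lemma 4(1), some substring $y$ of a power of $\eta$ therefore reduces to a substring $P$ of $\Lambda$, and $P$ can be made as long as we wish. Since $|y|\ge|P|$, the string $y$ itself contains a high power of $\eta$. Reading this power in $\Lambda'$, we find in the same way that $y\to^*\alpha P'\gamma$, where $P'$ is an arbitrarily long substring of $\Lambda'$. Here substrings may be read in either direction.

The string $P$ is irreducible, so Fact 2 gives $\alpha P'\gamma\to^*P$. Hence the chain $P$ realizes the irreducible string $P'$. By Lemma 4(2), this realization has a run of length at least $\sqrt{|P'|}-1$.

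Thus $\Lambda$ and $\Lambda'$ have arbitrarily long common substrings, up to reversal. Both are periodic, so they are equal up to shift and reversal. The cycle formed by one period of $\Lambda'$ therefore explains $G$. If the period is less than 3, we repeat it to obtain a simple cycle with 4 edges.

To decide either problem, we try all candidates of the stated size. Each test is an inclusion between nondeterministic finite automata, which can be decided in polynomial space. □

## 5 Convergence

We now return to inference from a single walk. Let $C$ be a class closed under connected subgraphs, such as $k$-Deg or the linear chains. Let $opt_C(x)$ be the least number of edges of a graph in $C$ that has a walk with trace $x$. Let $opt_C(G)$ be the least number of edges of a graph in $C$ that explains $G$. Either value is $\infty$ if there is no such graph.

**Theorem 3** *Let $G$ be a connected graph with at least one edge, and let $x_t$ be the trace of the first $t$ steps of a simple random walk in $G$. With probability one,*
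$$\lim_{t\to\infty}opt_C(x_t)=opt_C(G),$$
*and if this value is finite, then for all large $t$ every optimal graph for $x_t$ explains $G$.*

**Proof** By deleting unused edges and nodes, we see that $opt_C(x_t)$ is nondecreasing and at most $opt_C(G)$. With probability one, every string of $L(G)$ occurs in some $x_t$.

For each $K$, only finitely many connected graphs over the colors of $G$ have at most $K$ edges. Each of them that does not explain $G$ fails to realize $x_t$ for all large $t$. Both assertions follow. □

**Theorem 4** *Let $k\ge3$ and $C=k\text{-Deg}$. Consider connected graphs $G$ of degree at most $k+1$ with at most $4k+2$ colors.*

1. *Given $G$, it is undecidable whether $opt_C(x_t)$ is bounded with probability one or tends to infinity with probability one.*
2. *No computable function of the number of nodes of $G$ bounds $opt_C(G)$ whenever it is finite.*

**Proof** Part (1) follows from Theorems 1 and 3. A bound as in (2) would let us decide GIAW($k$-Deg) by testing finitely many candidates, contrary to Theorem 1. □

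For $k=2$, on the other hand, the limit is either infinite or at most $4n^2$ by Theorem 2.

For comparison we recall what happens with directed graphs. This is the state-splitting argument of Adler, Coppersmith and Hassner [1].

The set $L(G)$ has a computable deterministic, strongly connected presentation. The spectral radius $\lambda$ of its adjacency matrix $A$ is the growth rate of $L(G)$ [5, Chapters 3 and 4]. By counting, a directed multigraph of out-degree at most $k$ can realize $L(G)$ only if $\lambda\le k$.

Conversely, if $\lambda\le k$, there is a positive integer vector $v$ with $Av\le kv$. Make $v_i$ copies of each node $i$. For each arc from $i$ to $j$, create one arc of that color into every copy of $j$. Distribute the $(Av)_i$ tails among the copies of $i$, at most $k$ to each. Every path then lifts, working backwards from its end. So the directed problem is decided by the test $\lambda\le k$. Theorem 1 shows that no computable test can replace it for undirected graphs when $k\ge 3$.

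## Concluding Remarks

Whether bounded-degree graph inference converges on a given hidden graph is decidable for degree 2 and undecidable for every larger degree. A finite limit has at most quadratic size in the first case and has no computable bound in the second.

Our reduction forces every node of a solution to have full degree, so it does not apply to finite trees. We leave the following questions open.

1. Is GIAW decidable for trees of bounded degree 3, or for (1,1)-caterpillars?
2. With $k$ colors every graph is explained by a graph of degree $k$, namely the $k$-dimensional cube colored by directions. Does Theorem 1 hold with $k+1$ colors, as the NP-completeness result of [7] does?
3. Is GIAW(2-Deg) solvable in polynomial time?
4. Can the least degree of a graph that explains $G$ be computed within a constant factor?

## References

[1] R. L. Adler, D. Coppersmith, and M. Hassner. Algorithms for sliding block codes. *IEEE Trans. Inform. Theory*, 29:5–22, 1983.

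[2] J. A. Aslam and R. L. Rivest. Inferring graphs from walks. In *Proc. 3rd Workshop on Computational Learning Theory*, pages 359–370, 1990.

[3] M. R. Bridson and H. Wilton. The triviality problem for profinite completions. *Invent. Math.*, 202:839–874, 2015. arXiv:1401.2273.

[4] E. Csóka. An undecidability result on limits of sparse graphs. arXiv:1108.4995, 2011.

[5] D. Lind and B. Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.

[6] O. Maruyama and S. Miyano. Inferring a tree from walks. In *Proc. 17th Mathematical Foundations of Computer Science*, Lecture Notes in Computer Science 629, pages 383–391, 1992.

[7] O. Maruyama and S. Miyano. Graph inference from a walk for trees of bounded degree 3 is NP-complete. RIFIS Technical Report 94, Kyushu University, 1994.

[8] S. Narisada, D. Hendrian, R. Yoshinaka, and A. Shinohara. Linear-time online algorithm for inferring the shortest path from a walk. arXiv:1806.09806, 2018.

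[9] V. Raghavan. Bounded degree graph inference from walks. *J. Comput. System Sci.*, 49:108–132, 1994.

[10] S. Rudich. Inferring the structure of a Markov chain from its output. In *Proc. 26th IEEE Symp. Foundations of Computer Science*, pages 321–326, 1985.

[11] A. M. Slobodskoi. Undecidability of the universal theory of finite groups. *Algebra i Logika*, 20:207–230, 1981.
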